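# Point Containment in the Integer Hull in Expected $O(m+\varphi)$ Arithmetic Operations for Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a rational point and a polyhedron with $m$ inequalities in fixed dimension, where all coefficients have $O(\varphi)$ bits. We give a Las Vegas algorithm that decides whether the point lies in the integer hull of the polyhedron, and certifies the answer, with an expected number of $O(m+\varphi\log m/\log\varphi)$ arithmetic operations on a random access machine. This is always $O(m+\varphi)$. In dimension three and higher, the previous bound was $O(m+\varphi^2\log m)$ (SODA 04). We also give a deterministic algorithm, again for fixed dimension, with bit complexity $m\varphi\log^{O(1)}(m\varphi)$.

## 1 Introduction

Let $P=\{x\in\mathbb R^d\mid Ax\le b\}$ be a rational polyhedron and let $P_I=\operatorname{conv}(P\cap\mathbb Z^d)$ be its *integer hull*. The *point containment problem* asks whether a given point $x^*\in\mathbb Q^d$ lies in $P_I$. We require the same certificates as Althaus, Eisenbrand, Funke and Mehlhorn [1]. A positive answer comes with a simplex that contains $x^*$ and has its vertices in $P\cap\mathbb Z^d$. A negative answer comes with a halfspace that contains $x^*$ and no integer point of $P$.

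Throughout, $d$ is fixed, there are $m\ge2$ constraints, and $x^*$ and each constraint have *size* (binary length) $O(\varphi)$, where $\varphi\ge2$. *Time* means the number of operations of a random access machine on integers of $O(\varphi+\log m)$ bits. The operations are addition, subtraction, multiplication, division with remainder, comparison, memory access and drawing a random integer. Our main result is the following.

THEOREM 1.1. *For every fixed $d$, the point containment problem can be solved, with certificates, in expected time*
$$O\Big(m+\varphi\,\frac{\log m}{\log\varphi}\Big),$$
*and hence in expected time $O(m+\varphi)$.*

The second bound follows from the first. If $m\le\varphi^2$, the quotient of the logarithms is at most 2, and otherwise $\varphi\log m=O(m)$. The denominator $\log\varphi$ comes from a small table that the algorithm builds itself. Without the table, the expected time is $O(m+\varphi\log m)$.

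The problem also has nearly linear complexity when bit operations are counted, and for this no randomness is needed.

THEOREM 1.2. *For every fixed $d$, the point containment problem can be solved, with certificates, by a deterministic algorithm using $m\varphi\log^{O(1)}(m\varphi)$ bit operations.*

Neither theorem requires $P$ to be bounded or $P_I$ to be full-dimensional. We often use that linear algebra, vertex enumeration and linear programming with $O(1)$ constraints take time $O(1)$ and increase sizes by a constant factor. Fractions need not be kept in lowest terms. A power of two of size $O(\varphi)$ is computed in time $O(\log\varphi)$.

## 2 Related work

McCormick, Smallwood and Spieksma [17] met the planar problem in multiprocessor scheduling and solved it in time $O(m\varphi+\varphi^2)$. Althaus et al. [1] obtained deterministic time $O(m+\varphi)$ for $d=2$ and expected time $O(m+\varphi^2\log m)$ for fixed $d\ge3$. We know of no later improvement. Theorem 1.1 lowers the second term of their general bound by a factor $\varphi\log\varphi$ and attains their planar bound, in expectation, in every fixed dimension. For $d=2$ it gives a smaller, expected, bound when $m=\varphi^{o(1)}$.

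The quadratic term in [1] comes from $O(\varphi)$ iterations of the ellipsoid method, each of which solves an integer program with Eisenbrand's algorithm [10]. Listing the vertices of $P_I$ does not avoid it, since there can be $\Omega(\varphi^{d-1})$ vertices even for constant $m$ [2].

Our main step is a self-reduction. We write the integer hull of a polytope as the convex hull of a constant number of integer hulls whose descriptions, after unimodular transformations, are shorter by a constant factor (Lemma 3.4). The construction combines the reflection argument of Hayes and Larman [13], see also [9], with the coefficient reduction of Frank and Tardos [12]. It allows us to replace the ellipsoid method by Chan's technique for implicit linear programs [4, 5].

The construction of a simplex by repeated ray shooting, and the reduction to a constant number of constraints by Scarf's theorem and Clarkson's algorithm [7], are due to [1]. We prove the variant that we need. Taking several Euclidean steps at once from leading bits goes back to Lehmer [14], and tables are used to save a logarithmic factor in $k$-ary gcd algorithms [22]. Basis reduction in fixed dimension is known to have nearly linear bit complexity [11]. The proof of Theorem 1.2 uses multidimensional parametric search [18, 8, 19] and deterministic $\varepsilon$-nets [6].

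## 3 An algorithm for a fixed number of constraints

In this section $s\ge4d+1$ is a constant, and hidden constants may depend on $d$ and $s$. Let $Q$ and $K\ne\emptyset$ be polytopes in $\mathbb R^d$, each given by at most $s$ constraints, and let $x_0\in\mathbb Q^d$. All data have size $O(\varphi)$. Choose $\Gamma=2^{O(\varphi)}$ larger than $|c^T(x-x_0)|$ for all $c\in K$ and $x\in Q$.

For $X\subseteq Q\cap\mathbb Z^d$, let $\operatorname{opt}_K(X)$ be the lexicographically smallest solution $(\gamma,c)$ of
$$c\in K,\qquad \gamma\ge-\Gamma,\qquad c^T(x-x_0)\le\gamma\quad\text{for all }x\in X. \tag{1}$$
This solution depends only on $\operatorname{conv}X$. It is a vertex of (1) and so has size $O(\varphi)$. We have $\gamma=-\Gamma$ if and only if $X$ is empty. Otherwise $\gamma=\min_{c\in K}\max_{x\in X}c^T(x-x_0)$.

THEOREM 3.1. *The solution $\operatorname{opt}_K(Q\cap\mathbb Z^d)$ can be computed in expected time $O(\varphi/\log\varphi)$.*

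An *LP-type problem* consists of a finite set $H$ of constraints and a map $\omega$ from the subsets of $H$ to a linearly ordered set. A constraint $h$ *violates* $G\subseteq H$ if $\omega(G\cup\{h\})>\omega(G)$. For $F\subseteq G$ one requires that $\omega(F)\le\omega(G)$ (*monotonicity*), and that $F$ and $G$ have the same violators if $\omega(F)=\omega(G)$ (*locality*). We use Clarkson's algorithm [7] in the following form, see [3].

THEOREM 3.2. *Let $(H,\omega)$ be an LP-type problem with $N$ constraints, in which every set has a subset of at most $\delta$ constraints with the same value. Suppose that one can evaluate $\omega$ on sets of at most $6\delta^2$ constraints, and can test from $\omega(G)$ and $h$ whether $h$ violates $G$. Then one can find and evaluate a set $G$ with $|G|\le6\delta^2$ and $\omega(G)=\omega(H)$. In expectation this takes $O(\log(N+2))$ evaluations and $O(N+1)$ violation tests and further operations. The constants depend only on $\delta$.*

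A *piece of size $n$* is a pair $(Q',T)$ of the following kind. The polytope $Q'\subseteq[-2^n,2^n]^d$ is given by at most $s$ inequalities, whose coefficients and right-hand sides are integers of absolute value at most $2^n$. The map $T$ is an affine bijection of $\mathbb Z^d$. The *points* of the piece are the elements of $T(Q'\cap\mathbb Z^d)$. For a list $\mathcal F$ of pieces, $X(\mathcal F)$ denotes the set of all their points.

The procedure below receives at most $6(d+1)^2$ pieces of size $n$ and returns $\operatorname{opt}_K(X(\mathcal F))$. The constants $C$ and $\rho$ are fixed later, and $n$ is a power of $\rho$.

**Optimize($\mathcal F,n$)**

1. If $n<C\rho$, list the $O(1)$ points of $X(\mathcal F)$, solve (1) directly and return the solution.

2. Split every piece into at most $\rho^C$ pieces of size $n/\rho$, without changing the convex hull of its points. Let $\mathcal G$ be the list of the new pieces.

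3. Run Clarkson's algorithm with the members of $\mathcal G$ as constraints and return the resulting value. Evaluate a sublist $\mathcal F'$ by calling **Optimize($\mathcal F',n/\rho$)**.

### 3.1 Lattice routines

A *reduction of size $n$* receives a nonsingular rational matrix $B$ of order $k\le d+2$ and size $O(n)$. It returns a unimodular matrix $U$ of size $O(n)$ such that the columns $b_1,\dots,b_k$ of $BU$ are LLL-reduced [15]. We only use that $\prod_i\|b_i\|\le\kappa|\det B|$ for an integer $\kappa$ that depends on $d$. With Cramer's rule and Hadamard's inequality this gives
$$|y_i|\,\|b_i\|\le\kappa\,\Big\|\sum_j y_jb_j\Big\|\qquad\text{for all }y\in\mathbb R^k\text{ and all }i. \tag{2}$$
The LLL algorithm performs a reduction in time $O(n)$. From now on $n=O(\varphi)$.

LEMMA 3.1. *After $O(\sqrt\varphi)$ preprocessing time, each reduction of size $n$ takes time $O(n/\log\varphi+\log\varphi)$. Alternatively, it can be done with $n\log^{O(1)}n$ bit operations. Both algorithms are deterministic.*

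*Proof.* Scale $B$ to be integral. For the current basis, let $\beta_1,\dots,\beta_k$ be the lengths of the Gram–Schmidt vectors. Put $D_i=\beta_1\cdots\beta_i$ and $\Phi=\prod_iD_i$. Initially $\Phi\le2^{O(n)}$, and always $\Phi\ge1$. We size-reduce the basis at the start and after every step, in time $O(1)$.

Let $t\ge2$ be an integer. A *$t$-step* applies at an index $i$ with $\beta_{i+1}\le4^{-t}\beta_i$. Let $\mu\in[-\frac12,\frac12]$ be the Gram–Schmidt coefficient $\mu_{i+1,i}$ and put $\tilde\mu=4^{-t}\lfloor4^t\mu\rfloor$. Let $p/q$ be the last convergent of $\tilde\mu$ with $q\le2^t$, and let $p'/q'$ be the preceding one (possibly $1/0$). Then $|q\tilde\mu-p|\le2^{-t}$, and so $|q\mu-p|\le2^{1-t}$. The step makes the unimodular replacement
$$(b_i,b_{i+1})\leftarrow(qb_{i+1}-pb_i,\;q'b_{i+1}-p'b_i).$$
The new value of $\beta_i^2$ is
$$(q\mu-p)^2\beta_i^2+q^2\beta_{i+1}^2\le5\cdot4^{-t}\beta_i^2 .$$
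Among the $D_j$ only $D_i$ changes, so $\log_2\Phi$ drops by at least $t/3$. The new $\beta_i$ lies between the old $\beta_{i+1}$ and the old $\beta_i$, and the product $\beta_i\beta_{i+1}$ is preserved. Hence $\max_j\beta_j$ never grows, and the size-reduced bases have size $O(n)$.

We claim that if no $t$-step applies, then $\log\Phi$ is within $O(t)$ of its minimum over all bases of the lattice. In this situation $\beta_j\ge4^{-tk}\beta_l$ for $j\ge l$. Any sublattice of rank $i$ has a basis $v_1,\dots,v_i$ in echelon form: the last nonzero coordinate of $v_l$ with respect to $b_1,\dots,b_k$ has index $j_l$, and $j_1<\dots<j_i$. The determinant of the sublattice is therefore at least $\prod_l\beta_{j_l}\ge4^{-tk^2}D_i$. Taking the product over $i$ proves the claim.

For the first bound, take $t=\max\{2,\lfloor\frac15\log_2\varphi\rfloor\}$. Tabulate $p,q,p',q'$ for all values of $\lfloor4^t\mu\rfloor$, in time $O(t4^t)=O(\sqrt\varphi)$. A $t$-step now takes constant time, and after $O(n/t)$ steps none applies. By the claim, the LLL algorithm then finishes with $O(t)$ swaps.

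For the second bound, let $t$ run through the powers of two from about $n$ down to 2, and exhaust the $t$-steps for each value. By the initial bound on $\Phi$ and the claim, each value takes $O(1)$ steps, and $O(1)$ swaps remain at the end. Each step costs $n\log^{O(1)}n$ bit operations with Schönhage's continued fraction algorithm [20]. ∎

The next two lemmas are the algorithms of Frank and Tardos [12] and of Lenstra [16]. We include the arguments because the sizes of their reductions matter to us.

LEMMA 3.2. *Let $w\in\mathbb Q^k$, $k\le d+1$, have size $O(\varphi)$, and let $n\ge1$. One can compute $\bar w\in\mathbb Z^k$ of size $O(n)$ such that $\operatorname{sign}\bar w^Tz=\operatorname{sign}w^Tz$ for all $z\in\mathbb Z^k$ with $\|z\|_\infty\le2^n$. This takes $O(1)$ reductions of size $n$ and additional time $O(\log\varphi)$. The constant in the size of $\bar w$ depends only on $d$.*

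*Proof.* If $w=0$, return 0. Otherwise scale so that $\|w\|_\infty=1$. Put $N=k2^n$, $\varepsilon=1/(4N)$ and $\eta=\varepsilon^{k+1}/\kappa$. Round the entries of $w$ to multiples of $\eta$ to obtain $\tilde w$, and reduce the basis $e_1,\dots,e_k,(-\tilde w,\eta)$ of $\mathbb R^{k+1}$.

The determinant is $\eta$, so some vector $(p-q\tilde w,q\eta)$ of the reduced basis has length at most $\varepsilon$. Here $p$ and $q$ are integral and $q\neq0$. We may assume $0<q\le\varepsilon/\eta$. Thus $w'=qw-p$ satisfies $\|w'\|_\infty\le2\varepsilon$, and $p$ has size $O(n)$.

If $w_i\in\{0,\pm1\}$, then $w'_i$ is an integer and hence zero. So $w'$ has smaller support than $w$, and we compute $\bar w'$ recursively. For the vectors $z$ in question, $|w'^Tz|\le\frac12$. Hence $w^Tz$ has the sign of $p^Tz$ if $p^Tz\ne0$, and the sign of $w'^Tz$ otherwise. We return $\bar w=(N\|\bar w'\|_\infty+1)p+\bar w'$. ∎

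LEMMA 3.3. *Let $Q'$ be a polytope in at most $d$ variables, given by $O(1)$ constraints of size $O(n)$. Each of the following tasks takes $O(1)$ reductions of size $n$ and additional time $O(1)$.*

*(a) If $Q'$ is full-dimensional, find an integer point of $Q'$, or a unimodular change of variables after which one coordinate ranges over an interval of length $O(1)$ on $Q'$.*

*(b) Find an integer point of $Q'$ or assert that there is none.*

*Proof.* (a) Take a simplex of maximum volume spanned by vertices of $Q'$. Let $z$ be its centroid and $E$ the matrix of its edge vectors at a vertex $v_0$. By maximality, $\|E^{-1}(x-v_0)\|_\infty\le1$ on $Q'$. So $E^{-1}(Q'-z)$ lies between two balls around 0 whose radii are positive constants.

Reduce $E^{-1}$, substitute $x=Uy$, and round $U^{-1}z$ to an integer vector. If the resulting point is not in $Q'$, then some $\|b_i\|$ is at least a positive constant. By (2), the coordinate $y_i$ then varies by $O(1)$ on $Q'$.

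(b) Assume $Q'\ne\emptyset$. Make the constraints integral and add $\frac12$ to the right-hand sides. The polytope is now full-dimensional and has the same integer points. Apply (a), and recurse on the $O(1)$ integer values of $y_i$ with one variable less. ∎

### 3.2 Details of Step 2

LEMMA 3.4. *There is a constant $C$, depending only on $d$ and $s$, such that the following holds for every fixed integer $\rho\ge2$. Let $n\ge C\rho$ be a multiple of $\rho$. Given a piece of size $n$ with point set $X$, one can compute a list $\mathcal G$ of at most $\rho^C$ pieces of size $n/\rho$ with*
$$X(\mathcal G)\subseteq X\qquad\text{and}\qquad\operatorname{conv}X(\mathcal G)=\operatorname{conv}X .$$
*This takes $O(1)$ reductions of size $n$ and additional time $O(\log\varphi)$. Each new map is the old map composed with a map of size $O(n)$.*

*Proof.* Let the piece be $(Q',T)$, with constraints $a_i^Ty\le\alpha_i$. Repeating constraints, we assume that there are exactly $s$. Put $\sigma_i(y)=\alpha_i-a_i^Ty+1$. On $Q'$ we have $1\le\sigma_i\le2^{2n+d+1}$.

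Let $r\le n$ be a positive integer, to be chosen at the end, and put $h=\lceil(2n+d+1)/r\rceil\le(d+4)n/r$. The polytope $Q'$ is the union of the $r^s$ *cells*
$$Q_k=\{y\mid 2^{k_ih}\le\sigma_i(y)\le2^{(k_i+1)h},\ i=1,\dots,s\},\qquad k\in\{0,\dots,r-1\}^s .$$
We show that each cell either contains no vertex of $Q'_I$ or fits into a small cube after a unimodular transformation.

Consider a nonempty cell. The $a_i$ span $\mathbb R^d$, since $Q'$ is bounded, so
$$\|v\|_{(k)}=\max_i2^{-k_ih}|a_i^Tv|$$
is a norm. Among the rows $2^{-k_ih}a_i^T$, choose $d$ that form a matrix $W$ with $|\det W|$ maximal. By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$. Hence
$$\|Wv\|_\infty\le\|v\|_{(k)}\le d\,\|Wv\|_\infty .$$
Reduce $W$, and let $u_1,\dots,u_d$ be the columns of $U$.

*Case 1: $\|u_j\|_{(k)}<1$ for some $j$.* Let $y\in Q_k\cap\mathbb Z^d$. For every $i$ we have $|a_i^Tu_j|<2^{k_ih}\le\sigma_i(y)$. By integrality, $|a_i^Tu_j|\le\alpha_i-a_i^Ty$. Thus $y+u_j$ and $y-u_j$ both lie in $Q'$, and $y$ is not a vertex of $Q'_I$. We discard the cell.

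*Case 2: $\|u_j\|_{(k)}\ge1$ for all $j$.* Then $\|Wu_j\|\ge1/d$ for all $j$. Any two points $y,y'\in Q_k$ satisfy $\|y-y'\|_{(k)}\le2^h$. So (2) yields
$$\|U^{-1}(y-y')\|_\infty\le\kappa\,d^{3/2}\,2^h .$$
Take a vertex $y'$ of $Q_k$ and substitute $y=U(z+\lfloor U^{-1}y'\rfloor)$. This substitution is an affine bijection of $\mathbb Z^d$ of size $O(n)$. In the variables $z$, the cell lies in a cube $[-2^{h'},2^{h'}]^d$ with $h'=h+O(1)$.

The cell is the union of the $O(1)$ simplices spanned by affinely independent sets of its vertices. Each simplex is described by at most $2d+1$ inequalities of size $O(n)$, where an equation counts twice. Apply Lemma 3.2 with parameter $h'$ to each of these inequalities, viewed as a linear form in $(z,1)$. Then add the $2d$ inequalities of the cube. The resulting system has at most $4d+1\le s$ inequalities and exactly the same integer solutions as the simplex. Composing $T$ with the substitution, we obtain a piece of size $C_1h$, where the integer $C_1$ depends only on $d$.

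Every vertex of $Q'_I$ lies in a cell of the second kind, so the convex hull is preserved. Finally choose $r=(d+4)C_1\rho$. Then $C_1h\le n/\rho$. For a suitable constant $C$, we have $r\le C\rho\le n$, and the number $O(r^s)$ of new pieces is at most $\rho^C$. ∎

### 3.3 Details of Step 3

For $\mathcal F'\subseteq\mathcal G$, put $\omega(\mathcal F')=\operatorname{opt}_K(X(\mathcal F'))$. This map is monotone. Since the lexicographic optimum $(\gamma,c)$ is unique, a piece violates $\mathcal F'$ exactly if it has a point $x$ with $c^T(x-x_0)>\gamma$. This gives locality. A lexicographic optimum in $d+1$ variables is determined by at most $d+1$ constraints, so Theorem 3.2 applies with $\delta=d+1$. With Lemma 3.4, it follows by induction on $n$ that **Optimize** is correct.

We start with the single piece $(Q,\mathrm{id})$, and with a size $n_0=O(\varphi)$ that is a power of $\rho$. At depth $j$ the size is $n_j=n_0/\rho^j$. The maps $T$ have size $O(\sum_jn_j)=O(\varphi)$, so all numbers in the computation have size $O(\varphi)$.

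Consider a violation test at depth $j$ for a piece $(Q',T)$. We write the condition $c^T(T(y)-x_0)>\gamma$ on integer points $y$ as a weak inequality with integer coefficients. Since $Q'\subseteq[-2^{n_j},2^{n_j}]^d$, Lemma 3.2 replaces it by an inequality of size $O(n_j)$ with the same solutions in $Q'\cap\mathbb Z^d$. Lemma 3.3(b) then decides the test. Thus a call at depth $j$, without its recursive calls, takes an expected number of $O(1)$ reductions of size $n_j$ and additional expected time $O(\log\varphi)$.

*Proof of Theorem 3.1.* We have $|\mathcal G|\le6(d+1)^2\rho^C$. Hence a call makes an expected number of $O(\log\rho)$ recursive calls, with a constant that is independent of $\rho$. Fix $\rho$ so large that this number is at most $\sqrt\rho$. The expected number of calls at depth $j$ is then at most $\rho^{j/2}$. By Lemma 3.1, the expected time is
$$O(\sqrt\varphi)+\sum_{j=0}^{\log_\rho n_0}\rho^{j/2}\;O\Big(\frac{n_0}{\rho^j\log\varphi}+\log\varphi\Big)=O\Big(\frac\varphi{\log\varphi}+\sqrt\varphi\,\log\varphi\Big)=O\Big(\frac\varphi{\log\varphi}\Big).\qquad∎$$

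With the LLL algorithm in place of Lemma 3.1, the same sum is $O(\varphi)$.

## 4 Point containment with an arbitrary number of constraints

Let $H$ be the set of constraints of $P$. For $G\subseteq H$, let $P(G)$ be the polyhedron defined by $G$, and put $\bar P(G)=P(G)\cap[-R,R]^d$. The integer $R=2^{O(\varphi)}$ is chosen in Section 4.1.

List the integer points of $[-R,R]^d$ in lexicographic order. A *representation* of a point $x$ is a vector of nonnegative weights on this list, with sum 1 and barycenter $x$. Only its nonzero entries are stored. For a polytope $F\subseteq[-R,R]^d$ and $x\in F_I$, the representations of $x$ that are supported in $F$ form a nonempty polytope. Let $\lambda(F,x)$ be its lexicographically largest element.

The following variant of the ray shooting procedure of [1] computes $\lambda(F,x)$. It may use any supporting hyperplane in Step 2, so no minimal face has to be found.

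**Represent($F,x$)**

1. Find the lexicographically first integer point $u$ of $F$. If $x=u$, return weight 1 on $u$.

2. Find the largest $t$ with $w=u+t(x-u)\in F_I$. Find also a vector $c$ with $c^T(x-u)=1$ such that $c^T(y-u)\le t$ for all $y\in F_I$.

3. Put $F'=F\cap\{y\mid c^T(y-u)=t\}$. Return weight $1-1/t$ on $u$, together with the weights of **Represent($F',w$)** divided by $t$.

LEMMA 4.1. *For $x\in F_I$ and any admissible choices of $c$, the procedure returns $\lambda(F,x)$ after at most $d+1$ calls. The support of $\lambda(F,x)$ is affinely independent.*

*Proof.* The case $x=u$ is clear. Otherwise $t\ge1$, and $c$ exists by linear programming duality. The set $F'_I$ is a face of $F_I$ that contains $w$, and its affine hull does not contain $u$. This bounds the number of calls and shows that the returned support is affinely independent.

Suppose that a representation of $x$ in $F$ gives weight $\alpha$ to $u$. Then $1=c^T(x-u)\le(1-\alpha)t$, so $\alpha\le1-1/t$. Equality holds exactly if all other weight lies in $F'$. Thus the representations with $\alpha=1-1/t$ correspond, by scaling the other weights by $t$, to the representations of $w$ in $F'$. Since $u$ is the first point that can carry weight, the assertion follows by induction. ∎

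### 4.1 Details of the steps

LEMMA 4.2. *Let $G\subseteq H$ have $O(1)$ constraints. By solving $O(1)$ programs of the form (1), and in additional time $O(\log\varphi)$, one can compute either $\lambda(\bar P(G),x^*)$ or a halfspace that contains $x^*$ and no integer point of $P(G)$.*

*Proof.* We first choose $R$. If $P(G)_I\neq\emptyset$, then $P(G)_I=\operatorname{conv}V+\operatorname{cone}Y$ for sets $V,Y$ of integer vectors of size $O(\varphi)$ [21, Theorem 17.1]. A point $z\in P(G)_I$ that is nearest to $x^*$ in the $\ell_1$-norm therefore has norm $2^{O(\varphi)}$.

Any point of $P(G)_I$ within distance 1 of $z$ can be written as $v+\sum_j\mu_jy_j$, with $v\in\operatorname{conv}V$, linearly independent $y_j\in Y$ and $\mu_j\ge0$. By Cramer's rule, $\mu_j\le2^{O(\varphi)}$. The point is a convex combination of the feasible integer points $v'+\sum_j\nu_jy_j$ with $v'\in V$ and $\nu_j\in\{\lfloor\mu_j\rfloor,\lceil\mu_j\rceil\}$. Hence there is an $R=2^{O(\varphi)}$, independent of $G$, for which $P(G)_I$ and $\bar P(G)_I$ agree in a neighborhood of $z$.

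Now solve (1) for the integer points of $\bar P(G)$, with $x_0=x^*$ and $K=[-1,1]^d$. If there are no such points, then $P(G)$ has no integer point either, and any halfspace containing $x^*$ will do. Otherwise the minimax theorem gives $\gamma=-\|z-x^*\|_1$.

Since $c^T(z-x^*)\ge-\|z-x^*\|_1=\gamma$, the point $z$ maximizes $c$ over $\bar P(G)_I$. It is then a local, and hence a global, maximizer over $P(G)_I$. If $\gamma<0$, we return the halfspace $c^Tx\ge c^Tx^*$.

If $\gamma=0$, we run **Represent($\bar P(G),x^*$)**. Step 1 is program (1) with $x_0=0$ and with $K$ consisting of the single vector
$$-\big((2R+1)^{d-1},\dots,2R+1,1\big). \tag{3}$$
The point $u$ is the unique maximizer of this objective, and it is recovered from $\gamma$ by $O(1)$ divisions.

For Step 2, duality gives
$$t=\min\{\gamma\mid c^T(x-u)=1,\ \ c^T(y-u)\le\gamma\text{ for all }y\in F\cap\mathbb Z^d\}.$$
This program has $d+1$ variables and constraints of size $O(\varphi)$, so it has an optimal solution of size $O(\varphi)$. We may therefore add a bound $\|c\|_\infty\le2^{O(\varphi)}$, which brings it into the form (1) with $x_0=u$.

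Each call adds one equation and increases sizes by a constant factor, and there are at most $d+1$ calls. ∎

### 4.2 The size of a basis

Define $\omega(G)=-\lambda(\bar P(G),x^*)$ if $x^*\in\bar P(G)_I$, and $\omega(G)=\infty$ otherwise. Finite values are ordered lexicographically.

We use the theorems of Doignon, Bell and Scarf, see [21, Section 16.5]. A system of linear inequalities in $d$ variables without an integer solution has a subsystem of at most $2^d$ inequalities without an integer solution. An integer program in $d$ variables with a finite optimum has the same optimum on some subsystem of at most $2^d-1$ inequalities.

LEMMA 4.3. *Every $G\subseteq H$ has a subset $B$ with $\omega(B)=\omega(G)$ and $|B|\le\delta:=(d+1)2^{d+1}$.*

*Proof.* Suppose that $\omega(G)=\infty$. Then $\bar P(G)$ has no integer point, or some objective is larger at $x^*$ than at all its integer points. In both cases, at most $2^d$ constraints of $G$ together with the cube preserve this fact.

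Otherwise consider a run of **Represent($\bar P(G),x^*$)**. In each call, $F$ is defined by $G$, the cube and the earlier equations. Apply Scarf's theorem to this system twice, once with the objective (3) and once with the vector $c$ of Step 2. Let $B$ consist of all members of $G$ that are selected in some call. Then $|B|\le\delta$.

We compare this run, call by call, with a run on $\bar P(B)$. The point $u$ is unchanged, because (3) is injective on the integer points of the cube. The inequality $c^T(y-u)\le t$ remains valid, and $w$ remains in the integer hull. So $t$ is unchanged, and the same $c$ is admissible. By Lemma 4.1, $\omega(B)=\omega(G)$. ∎

### 4.3 The LP-type problem

Adding constraints removes representations, so $\omega$ is monotone. A constraint violates $G$ exactly if $\omega(G)$ is finite and the constraint cuts off a point in the support of $\lambda(\bar P(G),x^*)$. This condition depends only on $\omega(G)$, which gives locality. It is tested in time $O(1)$, as the support has at most $d+1$ points.

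By Lemma 4.3 we may apply Theorem 3.2. In expectation, $O(m)$ operations and $O(\log m)$ evaluations yield a set $G$ of constant cardinality with $\omega(G)=\omega(H)$. By Lemma 4.2 and Theorem 3.1, each evaluation takes expected time $O(\varphi/\log\varphi)$.

If $\omega(G)$ is finite, the support of the representation lies in $P$ and spans a simplex that contains $x^*$. Otherwise Lemma 4.2 supplies a halfspace that contains $x^*$ and no integer point of $P(G)\supseteq P$. Theorem 1.1 follows.

## 5 A deterministic algorithm

Randomness was used in Theorem 3.1 and in Section 4.3. We replace these two parts in turn.

### 5.1 An unknown objective

Let $c$ be an unknown rational vector, for whose size a bound $O(\varphi)$ is known. A *query* is an affine function $\ell$ of size $O(\varphi)$. Its *answer* is a true statement among "$\ell(c)\ge0$" and "$\ell(c)\le0$". If $\ell(c)=0$, either answer may be given.

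LEMMA 5.1. *Let $Q$ be a polytope with $O(1)$ constraints of size $O(\varphi)$. There is a deterministic algorithm that asks $O(\log\varphi)$ queries and outputs $O(1)$ integer points of $Q$. If $Q\cap\mathbb Z^d\ne\emptyset$, one of them maximizes $c^Tx$ over this set. The algorithm uses $\log^{O(1)}\varphi$ reductions of size $\varphi$ and further operations.*

*Proof.* We use induction on the number of variables. The case of no variables is trivial. As in Lemma 3.3(b), we may assume that $Q$ is full-dimensional. Cover it by $O(1)$ full-dimensional simplices spanned by its vertices, and treat each simplex $\Delta$ that has an integer point separately.

With $d$ queries, find a vertex $p_0$ of $\Delta$ that maximizes $c$. For each other vertex $p_i$, the number $g_i=c^T(p_0-p_i)$ is zero or lies between known bounds $2^{-O(\varphi)}$ and $2^{O(\varphi)}$. Binary search on the exponent uses $O(\log\varphi)$ queries to find $\tilde g_i$, zero or a power of two, with $\tilde g_i\le g_i\le2\tilde g_i$.

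Let $f$ be the affine function with $f(p_0)=0$ and $f(p_i)=\tilde g_i$. Then
$$f(x)\le c^T(p_0-x)\le2f(x)\qquad\text{for all }x\in\Delta. \tag{4}$$
Put $\Delta(\tau)=\{x\in\Delta\mid f(x)\le\tau\}$. If $\Delta(0)$ has an integer point, this point is optimal in $\Delta$ by (4), and we output it.

Otherwise the values of $f$ on $\Delta\cap\mathbb Z^d$ lie between $2^{-O(\varphi)}$ and $2^{O(\varphi)}$. With $O(\log\varphi)$ applications of Lemma 3.3(b), find a power of two $\tau$ such that $\Delta(2\tau)$ has an integer point and $\Delta(\tau)$ has none. By (4), every optimal integer point of $\Delta$ lies in
$$\Delta(4\tau)\subseteq p_0+4\,(\Delta(\tau)-p_0).$$
Lemma 3.3(a), applied to $\Delta(\tau)$, gives a coordinate that varies by $O(1)$ on $\Delta(\tau)$, and hence also on $\Delta(4\tau)$. We recurse on the slices of $\Delta$ at its $O(1)$ integer values. The objective on a slice is a known linear image of $c$ and has size $O(\varphi)$, so queries about it are queries about $c$. ∎

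### 5.2 Parametric search

LEMMA 5.2. *In the setting of Section 3, $\operatorname{opt}_K(Q\cap\mathbb Z^d)$ can be computed deterministically with $\varphi\log^{O(1)}\varphi$ bit operations.*

*Proof.* Put $X=Q\cap\mathbb Z^d$. By recursion on $\dim K$, we compute a set $S\subseteq X$ of $\log^{O(1)}\varphi$ points with $\operatorname{opt}_K(S)=\operatorname{opt}_K(X)$. For sets of this cardinality, (1) is solved by enumerating its vertices.

Run the algorithm of Lemma 5.1, with a size bound that holds for $\operatorname{opt}_K(S')$ for all $S'\subseteq X$. We regard a query $\ell$ as a function of the pair $(\gamma,c)$ and answer it as follows.

If $\ell\ge0$ on $K$ or $\ell\le0$ on $K$, give that answer. This always happens when $\dim K=0$. Otherwise $K'=K\cap\{\ell=0\}$ is nonempty and has smaller dimension. Recursively compute $S_\ell\subseteq X$ with $\operatorname{opt}_{K'}(S_\ell)=\operatorname{opt}_{K'}(X)$, and call this solution $y_1$. Give an answer that is true at $y_0=\operatorname{opt}_K(S_\ell)$.

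We claim that this answer is true at $y=\operatorname{opt}_K(S')$ whenever $S_\ell\subseteq S'\subseteq X$. We have $y_0\le_{\rm lex}y\le_{\rm lex}y_1$. If the answer were false at $y$, then $\ell(y)\ne0$, and the segment from $y_0$ to $y$ would contain a point $y'$ with $\ell(y')=0$. This point satisfies (1) for $K'$ and $S_\ell$. Hence
$$y_1\le_{\rm lex}y'\le_{\rm lex}y\le_{\rm lex}y_1 .$$
So $y=y_1$, which contradicts $\ell(y)\ne0$.

Let $S$ consist of all sets $S_\ell$ and the output points, and let $(\gamma,c)=\operatorname{opt}_K(S)$. By the claim, all answers were true for this $c$. By Lemma 5.1, $S$ contains a maximizer of $c$ over $X$, unless $X$ is empty. Thus $(\gamma,c)$ satisfies (1) for all of $X$ and equals $\operatorname{opt}_K(X)$.

The recursion has depth at most $d$ and branches $O(\log\varphi)$ times at each node. Sizes grow by a constant factor per level. In total there are $\log^{O(1)}\varphi$ reductions and operations on numbers of size $O(\varphi)$, and Lemma 3.1 gives the bound. ∎

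### 5.3 Selecting the constraints

Fix $\varepsilon>0$, and let $m$ halfspaces with positive weights be given. An *$\varepsilon$-net* is a subset such that every point satisfying it violates at most an $\varepsilon$-fraction of the total weight. A net of constant cardinality can be computed deterministically with $O(m)$ operations, see [6]. The construction inspects the halfspaces only through the cells of their arrangements, so numbers of $O(\varphi+\log m)$ bits suffice for the weights used below. The weighted case reduces to the unweighted one with parameter $\varepsilon/2$: replace a halfspace that carries a fraction $\theta$ of the weight by $\lceil\theta m\rceil$ copies.

We run Clarkson's reweighting scheme with nets in place of random samples. Put $\varepsilon=1/(3\delta(d+1))$, with $\delta$ from Lemma 4.3, and give each constraint weight 1. In each round, compute a net $G$ and apply Lemma 4.2, solving the programs (1) by Lemma 5.2.

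If the result is a halfspace, or a representation supported in $P$, we have a certificate. Otherwise let $V\ne\emptyset$ be the set of constraints that cut off a point of the support. It carries at most a fraction $(d+1)\varepsilon=1/(3\delta)$ of the weight. Double the weights in $V$ and start the next round.

Fix $B\subseteq H$ with $|B|\le\delta$ and $\omega(B)=\omega(H)$. Every set $V$ meets $B$. Indeed, otherwise the current representation would be supported in $\bar P(B)$, so that
$$\omega(B)\le\omega(G)\le\omega(H)=\omega(B),$$
and $V$ would be empty. After $k\delta$ doubling rounds, some member of $B$ therefore has weight at least $2^k$, while the total weight is at most $m(1+1/(3\delta))^{k\delta}\le me^{k/3}$. So there are $O(\log m)$ rounds, and the weights have $O(\log m)$ bits.

Each round takes $O(m)$ operations on numbers of $O(\varphi+\log m)$ bits and $\varphi\log^{O(1)}\varphi$ further bit operations. With fast integer arithmetic, the total is $m\varphi\log^{O(1)}(m\varphi)$ bit operations, as stated in Theorem 1.2.

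## References

[1] E. Althaus, F. Eisenbrand, S. Funke, and K. Mehlhorn. Point containment in the integer hull of a polyhedron. In *Proc. 15th ACM-SIAM Symposium on Discrete Algorithms*, pages 929–933, 2004.

[2] I. Bárány, R. Howe, and L. Lovász. On integer points in polyhedra: a lower bound. *Combinatorica*, 12:135–142, 1992.

[3] Y. Brise and B. Gärtner. Clarkson's algorithm for violator spaces. *Computational Geometry*, 44:70–81, 2011. arXiv:0906.4706.

[4] T. M. Chan. An optimal randomized algorithm for maximum Tukey depth. In *Proc. 15th ACM-SIAM Symposium on Discrete Algorithms*, 2004.

[5] T. M. Chan, S. Har-Peled, and M. Jones. Optimal algorithms for geometric centers and depth. *SIAM Journal on Computing*, 51, 2022. arXiv:1912.01639.

[6] B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 21:579–597, 1996.

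[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[8] E. Cohen and N. Megiddo. Maximizing concave functions in fixed dimension. In *Complexity in Numerical Optimization*. World Scientific, 1993.

[9] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid. On integer points in polyhedra. *Combinatorica*, 12:27–37, 1992.

[10] F. Eisenbrand. Fast integer programming in fixed dimension. In *Proc. 11th European Symposium on Algorithms*, pages 196–207, 2003.

[11] F. Eisenbrand and G. Rote. Fast reduction of ternary quadratic forms. In *Cryptography and Lattices*, LNCS 2146, pages 32–44. Springer, 2001.

[12] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[13] A. C. Hayes and D. G. Larman. The vertices of the knapsack polytope. *Discrete Applied Mathematics*, 6:135–138, 1983.

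[14] D. H. Lehmer. Euclid's algorithm for large numbers. *American Mathematical Monthly*, 45:227–233, 1938.

[15] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[16] H. W. Lenstra, Jr. Integer programming with a fixed number of variables. *Mathematics of Operations Research*, 8:538–548, 1983.

[17] S. T. McCormick, S. R. Smallwood, and F. C. R. Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. *Mathematics of Operations Research*, 26:31–49, 2001.

[18] N. Megiddo. Linear programming in linear time when the dimension is fixed. *Journal of the ACM*, 31:114–127, 1984.

[19] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. *Journal of Algorithms*, 13:79–98, 1992.

[20] A. Schönhage. Schnelle Berechnung von Kettenbruchentwicklungen. *Acta Informatica*, 1:139–144, 1971.

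[21] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[22] J. Sorenson. Two fast GCD algorithms. *Journal of Algorithms*, 16:110–144, 1994.
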